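# Prior Sensitivity in Overfitted Admixture Models: A Phase Diagram for Dirichlet and Stick-Breaking Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Admixture models are often fitted with too many populations, or infinitely many, in the hope that the posterior will discard the surplus. We study the exact posterior for $N$ diploid individuals at $L$ biallelic loci, with $L/N\to\gamma\in(0,\infty)$. The data come from $d$ linearly independent populations, with allele frequencies bounded away from 0 and 1 and diffuse admixture proportions that need not follow the prior. With $K>d$ fitted populations, a symmetric Dirichlet$(a)$ prior empties the surplus if $a<\min(1,\gamma)$ and retains all $K$ populations if $a>\min(1,\gamma)$. For Beta$(1,\alpha)$ stick-breaking, the threshold for emptying all populations after the first $d$ is $\alpha=(K-d)\min(1,\gamma)$, and the untruncated prior always empties them. Bounded perturbations of the log stick density do not move these thresholds. For the admixture proportions, the roles are reversed. In the emptying phase of the truncated model, they concentrate on an explicit set that is free of $\alpha$ but can jump under a bounded perturbation.

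## 1 Introduction

Population geneticists use admixture models to ask how many ancestral populations contributed to a sample, and how much each contributed to each individual (Pritchard et al., 2000; Raj et al., 2014). Since the number of populations is unknown, it is natural to allow too many and place a Dirichlet or stick-breaking prior on each individual's ancestry. This prior is applied once per individual, so its influence need not fade as the sample grows.

Giordano et al. (2023) developed derivative-based tools to measure sensitivity to the stick-breaking prior in variational approximations. They considered changes in the concentration parameter $\alpha$ and bounded perturbations $\phi$ of the log stick density. Their stick-breaking admixture model was their least stable example. The number of populations moved with $\alpha$, some ancestry proportions moved with $\phi$, and linear extrapolation sometimes failed. Such a calculation cannot tell whether the sensitivity is due to a small data set, to the approximation, or to the posterior itself.

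In this paper we determine which sensitivities persist in the exact posterior when individuals and loci grow proportionally. Under the conditions of Section 3, we do three things:

1. We find the leading term of the marginal likelihood and a sharp phase diagram for the surplus populations, for both Dirichlet and truncated stick-breaking priors.
2. We show that the infinite stick-breaking model gives non-vanishing weight to exactly the right number of populations, for every $\alpha$ and every bounded $\phi$.
3. We locate the limiting ancestry proportions in the emptying phase of the truncated model, for continuous $\phi$.

The two kinds of perturbation turn out to be complementary. The phase depends on $\alpha$ and not on $\phi$. The limit set for the proportions depends on $\phi$ and not on $\alpha$.

Section 2 reviews related work, and Section 3 gives the model. Section 4 treats the number of populations, and Section 5 the proportions. The appendices contain the proofs.

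## 2 Related Work

For ordinary mixtures, Rousseau and Mengersen (2011) showed that surplus components are emptied when the Dirichlet parameter is below half the dimension of a component. Theorem 1 is an admixture counterpart of their result. For Dirichlet process mixtures, the number of occupied clusters is inconsistent (Miller and Harrison, 2014), although the extra clusters hold a vanishing share of the data (Ascolani, 2026). In those models all observations share one weight vector, whereas here there are $N$ of them.

For admixture and topic models, Nguyen (2015) proved contraction of the convex hull of the populations. Do et al. (2025) obtained rates for exactly fitted and overfitted latent Dirichlet allocation, with Dirichlet-distributed true proportions. Chen et al. (2023) connected the integrated likelihood to volume minimization when the number of topics is known. These works fix the dimension of a population. Nakajima et al. (2014) found sparsity thresholds for the variational approximation to latent Dirichlet allocation.

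The closest precedents for our marginal likelihood formula come from singular learning theory, where a matrix of fixed size is observed with increasing precision. Aoyagi and Watanabe (2005) computed the exponent for reduced rank regression, and Hayashi (2021) did so for latent Dirichlet allocation with positive bounded priors. For nonnegative matrix factorization with gamma priors, Hayashi (2020) gave a one-sided bound containing analogues of two of our three terms. We prove matching bounds for a growing matrix with one observation per entry, and we describe the posterior. We know of no earlier result of this kind for overfitted or infinite admixture models.

Our reduction to prior masses follows Ghosal et al. (2000). The non-identifiability used in Section 5 is well known (see, e.g., Cabreros and Storey, 2019). Moving a posterior along a group of transformations is a familiar device in Markov chain Monte Carlo (Liu and Sabatti, 2000).

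## 3 The Model

### 3.1 Dirichlet and stick-breaking admixture models

Let $B=(\beta_{lk})$ be the $L\times K$ matrix of allele frequencies, with rows $b_l$. Let $W=(\pi_{kn})$ be the $K\times N$ matrix of ancestry proportions, with columns $\pi_n$ in the probability simplex $\mathbb S_K$. The genotypes are independent, with
$$x_{ln}\mid B,W\sim\mathrm{Binomial}\big(2,(BW)_{ln}\big).$$

Under the prior $\Pi$, the $\beta_{lk}$ are i.i.d. with a density $h$ that is continuous and positive on $[0,1]$. Independently, the $\pi_n$ are i.i.d. from one of two families.

**Dirichlet priors.** Here $K<\infty$, and the density $p(\pi)$ is bounded above and below by positive multiples of $\prod_k\pi_k^{a-1}$, where $a>0$.

**Stick-breaking priors.** Here $\pi_k=\nu_k\prod_{j<k}(1-\nu_j)$. The sticks $\nu_k$ are i.i.d. with density proportional to
$$(1-\nu)^{\alpha-1}e^{\phi(\nu)},\qquad \alpha>0,\quad\|\phi\|_\infty<\infty .$$
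The case $K=\infty$ is the biallelic version of the perturbed model of Giordano et al. (2023). For $K<\infty$ we set $\nu_K=1$. With $T_k=\sum_{j\ge k}\pi_j$, the density is then
$$p(\pi)\propto\pi_K^{\alpha-1}\prod_{k=2}^{K-1}T_k^{-1}\ \exp\sum_{k<K}\phi(\pi_k/T_k).\tag{1}$$

### 3.2 The data-generating process

**Assumption 1.** The data follow the binomial model with $d$ populations and matrices $B_0,W_0$, and $L/N\to\gamma\in(0,\infty)$. In addition:

1. The rows $b_l^0$ of $B_0$ are i.i.d. from a law $Q_0$ whose support is a compact subset of $(0,1)^d$ and spans $\mathbb R^d$.
2. The columns $w_n$ of $W_0$ are i.i.d. from a law $P_0$ on $\mathbb S_d$. For some $C$ and $\kappa\in(0,1]$, we have $P_0(|v\cdot w|\le s)\le Cs^\kappa$ for all unit vectors $v$ and all $s>0$.

The second condition holds for every bounded density and every Dirichlet law. For $d\ge2$, it excludes a positive fraction of unadmixed individuals. Neither $P_0$ nor $Q_0$ need resemble the prior.

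All results hold for almost every realization of the sequences $(w_n)$ and $(b_l^0)$. A statement holds *asymptotically* if its posterior probability tends to one, in probability over the genotypes.

**Posterior quantities of interest.** The *share* of population $k$ is $\bar\pi_k=N^{-1}\sum_n\pi_{kn}$. The *surplus* is
$$e(W)=\Big\{\frac1N\sum_n\Big(\sum_{k\notin S}\pi_{kn}\Big)^2\Big\}^{1/2}.$$
For stick-breaking priors, $S=\{1,\dots,d\}$. For Dirichlet priors, we minimize over sets $S$ of size $d$. We write $Z_N$ for the marginal likelihood divided by the true likelihood.

For a matrix with $N$ columns and boundedly many rows, $\|\cdot\|$ and $\sigma_j$ denote the Frobenius norm and the $j$th largest singular value, each divided by $\sqrt N$. For a matrix with $L$ rows and boundedly many columns, we divide by $\sqrt L$. Unnormalized Euclidean norms are written $|\cdot|$.

## 4 Sensitivity of the Number of Populations

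For $d<K<\infty$, put $r=K-d$ and
$$\theta=\begin{cases}a&\text{(Dirichlet)},\\ \alpha/r&\text{(stick-breaking)},\end{cases}
\qquad\Lambda=(d-1)N+dL+r\min(\theta N,\,L,\,N).$$

**Theorem 1.** *Let Assumption 1 hold and $d<K<\infty$. Then*
$$\log Z_N=-\tfrac12\Lambda\log N+O_P(N).$$
*Moreover, there are constants $c,C>0$ for which the following hold asymptotically.*

*(a) Emptying. If $\theta<\min(1,\gamma)$, then $e(W)\le CN^{-1/2}$. The remaining $d$ populations have shares at least $c$, and $\sigma_K(B)\ge c$.*

*(b) Splitting. If $\gamma<\min(1,\theta)$, then all $K$ shares are at least $c$. Also, $\|B-B_0\Gamma\|\le CN^{-1/2}$ for some matrix $\Gamma$ with unit column sums.*

*(c) Phantoms. If $\theta>1$, then all $K$ shares are at least $c$ under a Dirichlet prior, and $\bar\pi_K\ge c$ under a stick-breaking prior. If also $\gamma>1$, then $\sigma_K(B)\ge c$ and $\|W-UW_0\|\le CN^{-1/2}$ for some matrix $U$.*

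*Proof.* See Appendix C.1. The main step is a bound on the prior mass of all factorizations that fit the data, sharp up to a factor $e^{O(N)}$. ∎

The three terms in $\Lambda$ are the prices of three ways to hide a surplus population.

| Phase | What is constrained, to accuracy $N^{-1/2}$ | Cost, in units of $\frac12\log N$ |
|---|---|---|
| Emptying | Its weight vanishes in each individual | $\theta N$ |
| Splitting | Its allele frequencies are an affine combination of the true ones | $L$ |
| Phantoms | Its weight is a linear function of the true ancestry | $N$ |

Thus, under a fixed Dirichlet prior with $a<1$, sampling more than $L/a$ individuals makes the surplus populations reappear. For truncated stick-breaking, the populations after the first $d$ are emptied when $\alpha<(K-d)\min(1,\gamma)$, and are not all emptied when the inequality is reversed. Removing the truncation removes this transition.

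**Theorem 2.** *Let Assumption 1 hold, and take the stick-breaking prior with $K=\infty$, any $\alpha>0$ and any bounded $\phi$. With $\Lambda=(d-1+\alpha)N+dL$,*
$$\log Z_N=-\big(\tfrac12+o_P(1)\big)\Lambda\log N .$$
*For every $\xi>0$, asymptotically at most $\xi N$ individuals have $\sum_{k>d}\pi_{kn}>N^{-1/2+\xi}$. The first $d$ shares are asymptotically bounded below by a positive constant.*

*Proof.* See Appendix C.2. ∎

Theorem 2 concerns shares. It does not count populations to which only a few alleles are assigned.

**Corollary 1.** *Under Assumption 1, compare a fixed finite list of values of $K$ that contains $d$, using any of the priors above. The marginal likelihood selects $K=d$ with probability tending to one.*

*Proof.* Appendix C.1 shows that the expansion in Theorem 1 also holds for $K=d$, with $r=0$, and that $\log Z_N\le-cN^2$ with probability tending to one if $K<d$. Every $K>d$ increases $\Lambda$ by at least $cN$. ∎

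## 5 Sensitivity of the Admixture Proportions

The likelihood cannot distinguish $(B_0,W_0)$ from $(B_0A^{-1},AW_0)$. Let $\mathcal A$ be the set of invertible $d\times d$ matrices such that
$$Aw\in\mathbb S_d\ \text{ for all }w\in\operatorname{supp}P_0,\qquad bA^{-1}\in[0,1]^d\ \text{ for all }b\in\operatorname{supp}Q_0 .$$
Both supports span $\mathbb R^d$. Hence $\mathcal A$ is compact, and its members have bounded inverses and unit column sums. Let $\mathcal A^\circ$ be the subset for which each $Aw$ has positive coordinates and each $bA^{-1}$ lies in $(0,1)^d$. It contains $(1-\eta)I+\eta\mathbf 1\mathbf 1^\top/d$ for small $\eta>0$.

The prior selects among these factorizations through the function
$$F(A)=\mathbb E_{P_0}\,g(Aw)+\gamma\,\mathbb E_{Q_0}\sum_{k=1}^d\log h\big((bA^{-1})_k\big)+(1-\gamma)\log|\det A|,$$
where
$$g(u)=\sum_{k=1}^{d-1}\phi\big(u_k/T_k(u)\big)-\sum_{k=2}^d\log T_k(u).$$
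Define $\mathcal A^*=\{A\in\mathcal A:F(A)\ge\sup_{\mathcal A^\circ}F\}$. For continuous $\phi$, the function $F$ is continuous on $\mathcal A$ (Appendix C.3). So $\mathcal A^*$ is the set of maximizers of $F$ whenever $\mathcal A^\circ$ is dense in $\mathcal A$.

**Theorem 3.** *Let Assumption 1 hold with $d\ge2$. Take a stick-breaking prior with $K<\infty$, with $\alpha<(K-d)\min(1,\gamma)$, and with $\phi$ continuous on $[0,1]$. For every $\eta>0$, asymptotically there is $A\in\mathcal A^*$ such that*
$$\max_n|\pi_n-(Aw_n,0)|\le\eta,\qquad\max_l|(\beta_{l1},\dots,\beta_{ld})-b_l^0A^{-1}|\le\eta.\tag{2}$$
*The set $\mathcal A^*$ depends on neither $\alpha$ nor $K$.*

*Proof.* See Appendix C.3. ∎

Under the standard prior, the posterior finds the right number of populations but places them wrongly.

**Corollary 2.** *Under the conditions of Theorem 3, let $\phi=0$ and $h=1$. Then $\mathcal A^*$ contains no permutation matrix, so the ancestry proportions are inconsistent under every labeling.*

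*Proof.* For $\ell\in(0,1)$, let $D$ replace $(u_{d-1},u_d)$ by $(u_{d-1}+(1-\ell)u_d,\ \ell u_d)$. This map has determinant $\ell$ and changes only $T_d$. For a permutation matrix $A$, we therefore have $F(DA)-F(A)=-\gamma\log\ell>0$. For $\ell$ near one and small $\eta$, the matrix $(1-\eta)DA+\eta\mathbf 1\mathbf 1^\top/d$ lies in $\mathcal A^\circ$. Continuity of $F$ completes the proof. ∎

**Example 1 (a bounded perturbation doubles the inferred ancestry).** Take $d=2$, $h=1$, $\gamma=1/8$ and $K>2+8\alpha$. Let $w=(1-y,y)$ with $y$ uniform on $[0,1]$, and let $Q_0$ be uniform on $\{(\frac13,\frac23),(\frac23,\frac13)\}$. Use $\phi(\nu)=-t\nu$ with $0\le t\le1$, a perturbation given as an example by Giordano et al. (2023, Appendix A).

Up to exchanging $y$ and $1-y$, a member of $\mathcal A$ places the fitted populations at $y=-e_1$ and $y=1+e_2$, where $(e_1,e_2)\in[0,1]^2$. The open square corresponds to $\mathcal A^\circ$. With $s=1+e_1+e_2$, the second fitted proportion is $(y+e_1)/s$, and
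$$F=-\mathbb E\log(y+e_1)+\gamma\log s+t(e_1+\tfrac12)/s-t .$$
We have
$$\frac{\partial F}{\partial e_1}=-\log\Big(1+\frac1{e_1}\Big)+\frac\gamma s+\frac{t(e_2+\frac12)}{s^2}\le-\log2+\frac18+\frac12<0,$$
so the maximum has $e_1=0$. The remaining function $\gamma\log s+t/(2s)$ is maximized over $[1,2]$ at an endpoint, and the endpoints tie at $t^*=\frac12\log2$.

For $t<t^*$, the second population therefore receives the proportion $y_n/2$ in every individual. For $t>t^*$, it receives the correct proportion $y_n$. The limit is locally constant in $\alpha$ and $t$ at $t=0$, so its derivatives there give no warning of the jump.

## 6 Conclusion

Prior sensitivity in admixture models survives both exact inference and large samples. In the regime studied here, the fate of surplus populations depends on the ratio of loci to individuals and on the boundary exponent of the prior. The proportions depend on the shape of the stick density. Varying $\alpha$ and varying $\phi$ are therefore checks on different conclusions.

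We have not treated variational approximations, ratios $L/N$ tending to zero or infinity, or the shares at $\theta=\min(1,\gamma)$. For stick-breaking with $\theta>1$ and $\gamma\ge1$, we show that the last population survives but do not count the survivors. Theorem 3 is proved only for finite $K$. Alleles absent from some populations are excluded by Assumption 1, and they can restore identifiability.

# Appendices

## A Reduction to prior masses

Throughout, $N$ is large. The positive constants $c,C$ may change from line to line and may depend on $K$, $\gamma$, the prior and the true laws. Put
$$\varepsilon_0=N^{-1/2},\qquad\tau=\min(\theta,1),\qquad M_0=B_0W_0,\qquad\Delta=\|BW-M_0\|_{\rm op}/\sqrt{NL}.$$

By the strong law, $\sigma_d(B_0),\sigma_d(W_0)\ge c$. Slabs form a Vapnik–Chervonenkis class, so their empirical probabilities converge uniformly at rate $\sqrt{\log N/N}$, almost surely. Hence, for all unit $v$ and all $s>0$,
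$$N^{-1}\#\{n:|v\cdot w_n|\le s\}\le Cs^\kappa+N^{-1/3}.\tag{3}$$
Integrating against $ds/s$ over $[\varepsilon_0,1]$ gives, uniformly in $v$,
$$\prod_n\max(|v\cdot w_n|,\varepsilon_0)\ge c^N.\tag{4}$$
By (3), both (4) and the bound on $\sigma_d(W_0)$ hold uniformly over subsets of at least $N/2$ individuals.

Call an index $k$ *admissible* if the prior is Dirichlet, or if it is stick-breaking and $k=K$.

**Lemma 1.** *For $K<\infty$ and every set $S$ of $d$ indices,*
$$c\prod_k\pi_k^C\le p(\pi)\le C\Big(\min_{k\in S}\pi_k\Big)^{-C}\prod_{k\notin S}\pi_k^{\tau-1}.\tag{5}$$
*For stick-breaking, the last product may be restricted to $k>\max S$. If $\theta>1$ and $k$ is admissible, the upper bound may be multiplied by $\pi_k^{\theta-1}$.*

*Proof.* The lower bound and the Dirichlet case are immediate. For (1), let $m=\max S\ge d$. For $k\le m$ we have $T_k\ge\min_S\pi$, which settles the case $m=K$. Otherwise, use $T_k\ge\pi_k^{1-\tau}\pi_K^\tau$ for $m<k<K$ to get
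$$p(\pi)\le C(\min_S\pi)^{-C}\,\pi_K^{\alpha-(K-m)\tau}\prod_{k>m}\pi_k^{\tau-1}.$$
Finally, $\alpha-(K-m)\tau\ge r(\theta-\tau)\ge\theta-\tau\ge0$. ∎

Let $\mathcal R(B,W)$ be the likelihood ratio against the truth, so that $Z_N=\int\mathcal R\,d\Pi$.

**Lemma 2.** *(a) There are events $\Omega_N$, with probability tending to one, such that for all $(B,W)$,*
$$\mathbb E[1_{\Omega_N}\mathcal R(B,W)]\le\exp(CN-cN^2\Delta^2).$$
*(b) Let $\mathcal B=\{\max_{l,n}|(BW-M_0)_{ln}|\le C_0\varepsilon_0\}$, with $C_0$ fixed. With probability tending to one, $Z_N\ge c^N\Pi(\mathcal B)$.*

*Proof.* (a) If an $L\times N$ matrix $Y$ has independent centered entries bounded by 2, then
$$P\{\|Y\|_{\rm op}>C(\sqrt L+\sqrt N+t)\}\le2e^{-t^2}$$
(Vershynin, 2018, Theorem 4.4.5). Take $\Omega_N=\{\|x-2M_0\|_{\rm op}\le C_1\sqrt N\}$ with $C_1$ large. The expectation in (a) is the probability of $\Omega_N$ under $(B,W)$. On $\Omega_N$ we have $\|x-2BW\|_{\rm op}\ge2\Delta\sqrt{NL}-C_1\sqrt N$, so the same inequality gives the bound.

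(b) By Jensen's inequality, $\log(Z_N/\Pi(\mathcal B))\ge\int\log\mathcal R\,d\Pi(\cdot\mid\mathcal B)$. This is a sum of $NL$ independent terms, each bounded by $C\varepsilon_0$ in absolute value and with mean at least $-C\varepsilon_0^2$. Apply Chebyshev's inequality. ∎

For $u\in\mathbb S_K$ and $\varepsilon\le\frac12$, define
$$\mathcal N_\varepsilon(u)=\{(1-\varepsilon)u+\varepsilon z:\ z\in\mathbb S_K,\ \min_kz_k\ge1/(2K)\}.$$
This set has volume $c\varepsilon^{K-1}$, and on it $\pi_k\asymp u_k+\varepsilon$.

**Lemma 3.** *For $d<K\le\infty$, we have $Z_N\ge c^N\varepsilon_0^\Lambda$ with probability tending to one.*

*Proof.* Write $\varepsilon=\varepsilon_0$ and $\omega_n=\prod_{k\le d}(w_{kn}+\varepsilon)$. By (4), $\prod_n\omega_n\ge c^N$. For finite $K$ we exhibit three subsets of $\mathcal B$.

*Emptying.* Keep the first $d$ columns of $B$ entrywise within $\varepsilon$ of $B_0$. This has probability at least $(c\varepsilon)^{dL}$. Require $\pi_n\in\mathcal N_\varepsilon((w_n,0))$. For either prior, $p\ge c\,\omega_n^C\varepsilon^{r(\theta-1)}$ there, so this has probability at least $c\,\omega_n^C\varepsilon^{d-1+r\theta}$.

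*Splitting.* Keep column $k$ of $B$ within $\varepsilon$ of column $\min(k,d)$ of $B_0$. This has probability at least $(c\varepsilon)^{KL}$. Require $\pi_n=(u_1,\dots,u_{d-1},u_dz)$, where $u\in\mathcal N_\varepsilon(w_n)\subset\mathbb S_d$ and $z\in\mathbb S_{r+1}$ has coordinates at least $1/(2K)$. The Jacobian is proportional to $u_d^r$, so by (5) this has probability at least $c\,\omega_n^C\varepsilon^{d-1}$.

*Phantoms.* Let $U=(1-\eta)\binom I0+\eta\mathbf 1\mathbf 1^\top/K$, with $\eta$ small and fixed. Requiring $\pi_n\in\mathcal N_\varepsilon(Uw_n)$ has probability at least $c\varepsilon^{K-1}$. Given the last $r$ coordinates of $b_l$, the map from the first $d$ to $b_lU$ is affine and within $O(\eta)$ of the identity. Since $b^0_l$ is bounded away from the boundary, the event $|b_lU-b_l^0|\le\varepsilon$ has probability at least $c\varepsilon^d$.

The largest of the three masses is at least $c^N\varepsilon^\Lambda$. For $K=\infty$, apply the first construction to $(\pi_1,\dots,\pi_d,T_{d+1})$, which has the truncated law with $r=1$. Lemma 2(b) concludes the proof. ∎

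Since $\mathbb E\mathcal R=1$, Markov's inequality now gives a constant $c_1>0$ such that, for sets $\mathcal S_N$ not depending on the genotypes,
$$\Pi(\mathcal S_N)\le c_1^N\varepsilon_0^\Lambda\quad\Longrightarrow\quad\Pi(\mathcal S_N\mid x)\to0\text{ in probability}.\tag{6}$$

## B Upper bounds on prior masses

Here $\varepsilon_0\le\varepsilon\le\varepsilon_1$, where $\varepsilon_1$ is a small constant. We use two elementary facts.

- A ball of radius $C\sqrt m$ in $\mathbb R^m$ has volume $e^{O(m)}$.
- There are $e^{O(N)}$ vectors of positive integers with $\sum_{n\le N}\rho_n\le CN$, and each has $\prod_n\rho_n\le C^N$. We call them *radius vectors*.

**Lemma 4.** *Let $m\le K$ be finite, and let $W'$ consist of the first $m$ rows of $W$. Given $W$ and the columns of $B$ after the $m$th, the prior probability of $\{\Delta\le\varepsilon\}$ is at most*
$$C^L\prod_{j\le m}\min\{1,\varepsilon/\sigma_j(W')\}^L .$$

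*Proof.* Let $H=W'W'^\top/N+\varepsilon^2I$. If two choices of the first $m$ columns both give $\Delta\le\varepsilon$, their difference $D$ has $\|DW'\|_{\rm op}\le2\varepsilon\sqrt{NL}$. Since $DW'$ has rank at most $m$, we get $\operatorname{tr}(DHD^\top)\le5m\varepsilon^2L$. This ellipsoid has volume at most $(C\varepsilon)^{mL}(\det H)^{-L/2}$, and $h$ is bounded. ∎

For the rest of this appendix, $K<\infty$. The next lemma bounds the contribution of one individual. It allows different individuals to use different sets of populations.

**Lemma 5.** *Let $\Gamma$ be a $d\times K$ matrix with $|\Gamma|\le C$ and unit column sums. Let $H$ be positive definite, with $\Gamma H\Gamma^\top\succeq cI$ and $\det H\le Cv^2$, where $v\ge\varepsilon^r$. For $w\in\mathbb S_d$, let $\delta$ be the larger of $\varepsilon$ and the distance from $w$ to the nearest linear span of $d-1$ columns of $\Gamma$. Then, for $\rho\ge1$,*
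$$\Pi\big(|\Gamma\pi-w|\le\rho\varepsilon,\ \pi^\top H^{-1}\pi\le\rho^2\big)\le C(\rho/\delta)^C\varepsilon^{d-1}v^\tau .$$
*If $\theta>1$, $k$ is admissible, and $H_{kk}\le2\zeta^2$ with $\zeta\ge\varepsilon$, the bound may be multiplied by $\zeta^{\theta-1}$.*

*Proof.* Note that $\delta\le1$. If $\delta\le4\rho\varepsilon$, both bounds exceed one for large $C$. So suppose $\delta>4\rho\varepsilon$.

Take $\pi$ in the event, and let $\Gamma_k$ denote the columns of $\Gamma$. Put $J=\{k:\pi_k\ge c_2\delta\}$ and $w'=\sum_{k\in J}\pi_k\Gamma_k$. For small $c_2$, we have $|w'-w|\le\delta/2$. By Carathéodory's theorem for cones, $w'=\sum_{k\in S}\lambda_k\Gamma_k$, where $S\subset J$ indexes linearly independent columns and $\lambda_k\ge0$. The unit column sums give $\sum_k\lambda_k\le1$.

The point $w'$ is at distance at least $\delta/2$ from every span of $d-1$ columns. Hence $|S|=d$, and each column in $S$ is at distance at least $\delta/2$ from the span of the others. Thus
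$$|\det\Gamma_S|\ge(\delta/2)^d,\qquad\min_{k\in S}\pi_k\ge c_2\delta .$$
It suffices to bound the probability for each fixed $S$ with these properties.

Change variables to $y=\Gamma\pi$ and $z=(\pi_k)_{k\notin S}$. The simplex maps into $\{\mathbf 1^\top y=1\}$, with Jacobian proportional to $|\det\Gamma_S|$. By (5), the density of $(y,z)$ on the event is at most $C\delta^{-C}\prod_k|z_k|^{\tau-1}$.

In these coordinates, $H$ becomes a matrix with determinant at most $Cv^2$ and upper left block $\Gamma H\Gamma^\top\succeq cI$. The Schur complement of that block has determinant at most $Cv^2$. So, for fixed $y$, the vector $z$ lies in an ellipsoid $\mathcal E$ of volume at most $C\rho^rv$.

Write $\mathcal E$ as a translate of the image of the unit ball under a lower triangular matrix with positive diagonal $(\ell_k)$. Given the earlier coordinates, $z_k$ lies in an interval of length $2\ell_k$. The integral of $|z_k|^{\tau-1}$ over any such interval is at most $C\ell_k^\tau$. Therefore
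$$\int_{\mathcal E}\prod_k|z_k|^{\tau-1}dz\le C\operatorname{vol}(\mathcal E)^\tau .$$
Integration over $y$ contributes $C(\rho\varepsilon)^{d-1}$, which proves the bound. The last assertion follows from Lemma 1 and the inequality $\pi_k^2\le H_{kk}\,\pi^\top H^{-1}\pi$. ∎

**Proposition 1.** *For $R\ge1$ and $\varepsilon\le\zeta\le1$:*

*(a) $\Pi(\Delta\le\varepsilon)\le C^N\varepsilon^\Lambda$.*

*(b) If $L<\tau N$, then $\Pi(\Delta\le\varepsilon,\ \sigma_K(W)\le\zeta)\le C^N\varepsilon^\Lambda\zeta^{\tau N-L}$.*

*(c) If $L>\tau N$, then $\Pi(\Delta\le\varepsilon,\ \sigma_{d+1}(W)\ge R\varepsilon)\le C^N\varepsilon^\Lambda R^{-(L-\tau N)}$.*

*(d) If $\theta>1$ and $k$ is admissible, then $\Pi(\Delta\le\varepsilon,\ \bar\pi_k\le\zeta^2)\le C^N\varepsilon^\Lambda\zeta^{(\theta-1)N}$.*

*Proof.* Suppose $\Delta\le\varepsilon$. Let $\Gamma=B_0^+B$, where $+$ denotes the pseudoinverse. This matrix is bounded, and
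$$\|\Gamma W-W_0\|\le C\varepsilon.\tag{7}$$
Replace its last row so that its columns sum to one. Since the columns of $W$ and $W_0$ sum to one, (7) persists. For small $\varepsilon_1$, it follows that $\sigma_d(\Gamma W)\ge c$ and $\sigma_d(W)\ge c$. Put
$$H=WW^\top/N+\varepsilon^2I,\qquad V=\prod_{j>d}\max\{\sigma_j(W),\varepsilon\}\in[\varepsilon^r,1].$$
Then $\det H\le CV^2$, $\Gamma H\Gamma^\top\succeq cI$, and $\sum_n\pi_n^\top H^{-1}\pi_n\le KN$.

Let $\mathcal W_v$ be the set of $W$ with $v/2<V\le v$ for which some $B$ gives $\Delta\le\varepsilon$. Partition the resulting pairs $(\Gamma,H)$ into $N^{O(1)}$ cells of diameter at most $N^{-2}$, and choose a representative from each. Since $H\succeq I/N$, passing to the representative at most doubles $H^{-1}$. Thus every $W\in\mathcal W_v$ satisfies
$$|\Gamma\pi_n-w_n|\le\rho_n\varepsilon,\qquad\pi_n^\top H^{-1}\pi_n\le\rho_n^2\qquad(n\le N)$$
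for some representative and some radius vector.

Apply Lemma 5 to the independent columns. Each span in that lemma lies in a hyperplane, and there are boundedly many spans. So (4) gives $\prod_n\delta_n\ge c^N$, uniformly in $\Gamma$. A union bound yields $\Pi(\mathcal W_v)\le(C\varepsilon^{d-1}v^\tau)^N$.

For $W\in\mathcal W_v$, Lemma 4 bounds the conditional probability of $\{\Delta\le\varepsilon\}$ by $(C\varepsilon^K/v)^L$. Hence
$$\Pi(\Delta\le\varepsilon,\ v/2<V\le v)\le C^N\varepsilon^{(d-1)N+KL}\,v^{\tau N-L}.\tag{8}$$
The right side equals $C^N\varepsilon^\Lambda v^{\tau N-L}$ if $L\le\tau N$. It equals $C^N\varepsilon^\Lambda(\varepsilon^r/v)^{L-\tau N}$ otherwise.

Summing over the $O(\log N)$ values $v=2^j\varepsilon^r\le2$, $j\ge0$, gives (a). The event in (b) forces $V\le\zeta$, and the event in (c) forces $V\ge R\varepsilon^r$. The event in (d) forces $H_{kk}\le2\zeta^2$, so the last assertion of Lemma 5 supplies the extra factor. ∎

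**Proposition 2.** *Let $L>\tau N$ and $\mathcal F=\{\Delta\le\varepsilon,\ \sigma_{d+1}(W)\le\varepsilon\}$. On $\mathcal F$ there is a $K\times d$ matrix $U$, with singular values in $[c,C]$, such that*
$$\|W-UW_0\|+\|BU-B_0\|\le C\varepsilon.\tag{9}$$
*For $R\ge1$ and $\varepsilon\le\zeta\le1$:*

*(a) $\Pi(\mathcal F,\ \sigma_K(B)\le\zeta)\le C^N\varepsilon^\Lambda\zeta^L$.*

*(b) If $\theta<1$, then $\Pi(\mathcal F,\ e(W)\ge R\varepsilon)\le C^N\varepsilon^\Lambda R^{-(1-\theta)N}$.*

*Proof.* Let $W_d$ be a best rank-$d$ approximation to $W$. By (7), $\|\Gamma W_d-W_0\|\le C\varepsilon$, so $\Gamma W_d$ has rank $d$ and the same row space as $W_d$. The bounded matrix $U=W_d(\Gamma W_d)^+$ therefore satisfies $W_d=U\Gamma W_d$. This bounds the first term in (9). The second bound follows from $\Delta\le\varepsilon$ and $\sigma_d(W_0)\ge c$. The least singular value of $U$ is at least $c$ because $\sigma_d(W)\ge c$.

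Discretize $U$ at scale $\varepsilon$, which leaves $N^{O(1)}$ choices. For fixed $U$, the two terms in (9) are independent under the prior, and we bound their probabilities separately.

*Allele frequencies.* A volume bound gives $\Pi(\|BU-B_0\|\le C\varepsilon)\le(C\varepsilon)^{dL}$. Suppose also that $\sigma_K(B)\le\zeta$, where we may assume $\zeta$ is small. Then $\|Bq\|\le C\zeta$ for some $q$ in an $\varepsilon$-net of the unit sphere. Since $\sigma_d(BU)\ge c$, this $q$ is at distance at least $c$ from the range of $U$. So $(U,q)$ has least singular value at least $c$, and the volume bound improves to $(C\varepsilon)^{dL}(C\zeta)^L$.

*Proportions.* Write the rows of $U$ as $U_k=|U_k|v_k^\top$ with $|v_k|=1$, and put $t_k=\max(|U_k|,\varepsilon)$. There is a set $S$ of $d$ rows with $|U_k|\ge c$. For $w\in\mathbb S_d$, let $\delta=\min_k\max(|v_k\cdot w|,\varepsilon_0)$. Then $\max(|U_kw|,\varepsilon)\ge c\delta t_k$ for all $k$. We claim that
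$$\Pi(|\pi-Uw|\le\rho\varepsilon)\le C(\rho/\delta)^C\varepsilon^{K-1}\prod_{k\notin S}t_k^{\tau-1}.\tag{10}$$
This is trivial if $\delta\le C_2\rho\varepsilon$, for a large constant $C_2$. Otherwise, the event forces $\pi_k\ge c\delta$ for $k\in S$. Integrate (5) over all coordinates except one in $S$, using
$$\int_{|z-u|\le\rho\varepsilon}|z|^{\tau-1}dz\le C\rho\varepsilon\max(|u|,\varepsilon)^{\tau-1}.$$
This proves (10). Summing over radius vectors and using (4),
$$\Pi(\|W-UW_0\|\le C\varepsilon)\le\Big[C\varepsilon^{d-1+r\tau}\prod_{k\notin S}(\varepsilon/t_k)^{1-\tau}\Big]^N.\tag{11}$$

Since $\Lambda=(d-1+r\tau)N+dL$, part (a) follows.

For (b), suppose first that the prior is Dirichlet or that $S=\{1,\dots,d\}$. Then $e(W)\le C\max_{k\notin S}t_k$, and (11) gives the claim. In the remaining case, some $k\notin S$ is smaller than $\max S$. By Lemma 1, its factor in (10) can be dropped, so the bracket in (11) is at most $C\varepsilon^{d-1+r\tau}\varepsilon^{1-\theta}$. This suffices because $R\varepsilon\le e(W)\le1$. ∎

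## C Proofs of the theorems

### C.1 Proof of Theorem 1

The bound in Proposition 1(a) extends trivially to $\varepsilon>\varepsilon_1$. Together with Lemma 2(a), it gives
$$\mathbb E\Big[1_{\Omega_N}\int_{\Delta>M\varepsilon_0}\mathcal R\,d\Pi\Big]\le\varepsilon_0^\Lambda\sum_{j\ge0}C^N(2^{j+1}M)^\Lambda e^{-c4^jM^2N}.$$
Since $\Lambda=O(N)$, the sum is at most $c_1^N$ for a large constant $M$. By Lemma 3, $\Delta\le M\varepsilon_0$ asymptotically. Proposition 1(a) and Markov's inequality also give $Z_N\le C^N\varepsilon_0^\Lambda$ with probability tending to one. With Lemma 3, this proves the expansion.

In what follows we apply (6), choosing each $\zeta$ to be a small constant and each $R$ a large one. We also use the fact that $\bar\pi_k\ge N^{-1}\sum_n\pi_{kn}^2$.

If $\gamma<\tau$, Proposition 1(b) with $\varepsilon=M\varepsilon_0$ gives $\sigma_K(W)\ge c$. So all shares are bounded below. Since $WW^+=I$, the matrix $\Gamma=W_0W^+$ has unit column sums and satisfies $\|B-B_0\Gamma\|\le C\varepsilon_0$. This proves (b).

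If $\gamma>\tau$, Proposition 1(c) gives $\sigma_{d+1}(W)\le M'\varepsilon_0$ for a constant $M'\ge M$. Proposition 2 with $\varepsilon=M'\varepsilon_0$ then gives (9) and $\sigma_K(B)\ge c$. If $\theta<1$, it also gives $e(W)\le C\varepsilon_0$. The other $d$ shares are bounded below because $\sigma_d(W)\ge c$. This proves (a) and the second part of (c). The first part of (c) follows from Proposition 1(d).

For $K=d$, the proofs of Lemmas 3 and 5 and Proposition 1(a) apply with $r=0$, $\tau=1$ and $V=1$, so the expansion still holds. For $K<d$, we have $\Delta\ge c$ throughout the parameter space. Lemma 2(a) then gives $\log Z_N\le-cN^2$ with probability tending to one. ∎

### C.2 Proof of Theorem 2

Let $\lambda=d-1+\alpha+d\gamma$, so that $\Lambda=(\lambda+o(1))N$. Fix $\xi\in(0,1)$ and $\eta\in(0,\xi/12)$, and set
$$\varepsilon=\varepsilon_0^{1-\eta},\qquad s=\varepsilon_0^{1-2\eta},\qquad t=\varepsilon_0^{1-3\eta}.$$
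Constants $C$ may now depend on $\eta$. By Lemma 2(a), the expected contribution of $\{\Delta>\varepsilon\}$ to $Z_N$ on $\Omega_N$ is at most $\exp(CN-cN^{1+\eta})$. This is negligible by Lemma 3.

**Step 1: a fixed truncation suffices for most individuals.** Choose an integer $j$ with $\eta j\gamma>\lambda+1$. Then choose $m>\max(j,d)$ such that
$$(\eta m-j)\eta/2>\lambda+1,\qquad\theta:=\alpha/(m+1-d)<\tfrac12\min(1,\gamma).$$
Let $\mathcal T$ be the event that more than $\eta N$ individuals have $T_{m+1}>t$. We claim that
$$\Pi(\Delta\le\varepsilon,\ \mathcal T)\le C^N\varepsilon_0^{(\lambda+1)N}.\tag{12}$$

Let $W'$ be the first $m$ rows of $W$. If $\sigma_j(W')>s$, Lemma 4 gives the sufficient bound $C^L\varepsilon_0^{\eta jL}$.

Otherwise, the columns of $W'$ are within root mean square distance $Cs$ of a $j$-dimensional subspace. The subspace can be taken from a fixed family of size $N^{O(1)}$. On $\mathcal T$, Markov's inequality gives at least $\eta N/2$ individuals that lie within $Cs$ of it and have $T_{m+1}>t$.

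On $\{T_{m+1}>t\}$, the density of $(\pi_1,\dots,\pi_m)$ is at most $C\prod_{k\le m}T_{k+1}^{-1}\le Ct^{-m}$. So each such individual costs a factor
$$Cs^{m-j}t^{-m}\le C\varepsilon_0^{\eta m-j}.$$
Independence and a union bound over subsets and subspaces prove (12).

**Step 2: comparison with the truncated model.** On $\{\Delta\le\varepsilon\}\setminus\mathcal T$, there is a set $I$ of $N'=\lceil(1-\eta)N\rceil$ individuals with $T_{m+1}\le t$. Fix $I$, at a cost of $2^N$. Let $\widetilde W$ have columns $(\pi_{1n},\dots,\pi_{mn},T_{m+1}(\pi_n))$ for $n\in I$. Let $\widetilde B$ be the first $m+1$ columns of $B$.

This pair has the truncated prior with $K=m+1$. Its product differs from the corresponding part of $BW$ by at most $t$ in each entry, so its discrepancy from the truth on $I$ is $\widetilde\Delta\le2t$. Appendix B applies to it, with exponent
$$\Lambda'=(d-1+\alpha)N'+dL\ge(1-\eta)\Lambda .$$
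Proposition 1(a) and (12) give
$$\Pi(\Delta\le\varepsilon)\le C^N\varepsilon_0^{(1-4\eta)\Lambda}.$$
Since $\eta$ is arbitrary, Markov's inequality and Lemma 3 prove the expansion.

**Step 3: the surplus.** Suppose in addition that more than $\xi N$ individuals have $T_{d+1}>\varepsilon_0^{1-\xi}$. At least $\xi N/2$ of them lie in $I$. Hence $e(\widetilde W)\ge2tR$, where $R=\varepsilon_0^{-\xi/2}$. Put $R_1=R^{1/(8\lambda+16)}$.

If $\sigma_{d+1}(\widetilde W)\ge2tR_1$, Proposition 1(c) bounds the prior mass by $C^Nt^{\Lambda'}R_1^{-\gamma N/3}$. Otherwise, Proposition 2(b) at scale $2tR_1$ bounds it by
$$C^N(tR_1)^{\Lambda'}(R_1/R)^{(1-\theta)N'}\le C^Nt^{\Lambda'}R_1^{(\lambda+2)N}R^{-N/4}=C^Nt^{\Lambda'}R^{-N/8}.$$
In both cases the mass is at most $C^N\varepsilon_0^{(1-4\eta)\Lambda+c_3\xi N}$, where $c_3>0$ depends only on $\lambda$ and $\gamma$. In particular, $c_3$ does not depend on $\eta$ or $m$. Choose $\eta$ with $4\eta(\lambda+1)<c_3\xi/2$, and apply (6).

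Finally, the claim just proved shows that the populations after the first $d$ contribute $o(\sqrt{NL})$ to $BW$ in Frobenius norm. Since $\Delta\to0$, the first $d$ rows of $W$ have $\sigma_d\ge c$. Their shares are therefore bounded below. ∎

### C.3 Proof of Theorem 3

Write $B_1$ for the first $d$ columns of $B$. By (9) and Theorem 1(a), asymptotically there is a bounded matrix $A_N$, with bounded inverse, such that
$$\Big\|W-\binom{A_N}0W_0\Big\|+\|B_1-B_0A_N^{-1}\|\le C\varepsilon_0.\tag{13}$$
The empirical laws of the $w_n$ and $b_l^0$ converge to $P_0$ and $Q_0$, so every limit point of such matrices lies in $\mathcal A$. Thus (13) also holds with some $A\in\mathcal A$ in place of $A_N$, and a deterministic $\eta_N\to0$ on the right.

**Step 1: uniform accuracy over loci and individuals.** Let $\mathcal G$ be the set of $W$ with $\|W-\binom A0W_0\|\le\eta_N$ for some $A\in\mathcal A$. Fix a locus $l$. Let $\mu^0=b_l^0W_0$, and let $\mathcal R_l(bW)$ be the likelihood ratio of the data at this locus. We claim that
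$$\int\mathcal R_l(bW)\,\Pi(db)\ge e^{-o(N)},\tag{14}$$
uniformly in $l$, in the data, and in $W\in\mathcal G$.

To see this, fix a small $\delta$. Restrict $b$ to lie within $\delta/4$ of $(1-\delta)(b_l^0A^{-1},0)+\frac\delta2\mathbf 1^\top$, a set whose prior mass is bounded below. The entries of $bW$ then lie in $[\delta/4,1-\delta/4]$, and their mean absolute distance from $\mu^0$ is at most $C\delta$. Since $\mu^0$ is bounded away from 0 and 1, we get $\log\mathcal R_l\ge-CN\delta\log(1/\delta)$. As $\delta$ is arbitrary, (14) follows.

Next, under success probabilities $\mu$, the statistic
$$Y_l=\sum_n\big[1\{x_{ln}=2\}-\mu_n^0x_{ln}+(\mu_n^0)^2\big]$$
has mean $|\mu-\mu^0|^2$. By Hoeffding's inequality, the test $Y_l>\zeta N/2$ has both error probabilities at most $e^{-c\zeta^2N}$ against all alternatives with $|\mu-\mu^0|^2\ge\zeta N$.

Let $\Pi_{-l}$ be the posterior of $W$ given the other loci, conditioned on $\mathcal G$. By Bayes' rule and (14),
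$$\Pi\big(\mathcal G,\ |b_lW-\mu^0|^2\ge\zeta N\mid x\big)\le e^{o(N)}\iint_{|bW-\mu^0|^2\ge\zeta N}\mathcal R_l(bW)\,\Pi(db)\,\Pi_{-l}(dW).$$
The measure $\Pi_{-l}$ is independent of the data at locus $l$. So the expectation of the right side on $\{Y_l\le\zeta N/2\}$ is at most $e^{o(N)-c\zeta^2N}$. Sum over $l$ and use $\sigma_d(W_0)\ge c$. This shows that the second maximum in (2) tends to zero in posterior probability.

Now exchange loci and individuals. In place of $\mathcal G$, use the set of $B$ for which that maximum is at most $\eta_N'$ for some $A\in\mathcal A$, where $\eta_N'\to0$ slowly enough. The analogue of (14) follows by restricting $\pi_n$ to $\mathcal N_\delta((Aw_n,0))$. There, $B\pi_n$ is entrywise within $C\delta$ of $B_0w_n$. The same test gives $\max_n\|B\pi_n-B_0w_n\|\to0$. Since $\sigma_K(B)\ge c$, the first maximum in (2) also tends to zero.

Thus, for every $\eta>0$, (2) holds asymptotically for some $A\in\mathcal A$.

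**Step 2: control near the boundary.** Fix $B$, and let $\pi^*$ maximize the likelihood of individual $n$. On $\mathcal N_{1/L}(\pi^*)$, this likelihood is at least $(1-1/L)^{2L}$ times its maximum. That set has prior mass at least $N^{-C}$. So the posterior of $\pi_n$ given $B$ is at most $N^C$ times its prior.

Under the prior, $\Pi(T_d\le s)\le Cs^{\alpha/d}$. A union bound therefore gives $\min_nT_d(\pi_n)\ge N^{-C'}$ asymptotically, for a large constant $C'$.

By (13) and (3), the fraction of individuals with $T_d\le s$ is at most $Cs^\kappa+N^{-1/3}+C/(Ns^2)$. By monotonicity, it is at most $C(s^\kappa+N^{-\kappa/3})$ for all $s$. Integrating, we find that for fixed $s\in(0,1)$, asymptotically,
$$\frac1N\sum_n\log\frac e{T_d(\pi_n)}\,1\{T_d(\pi_n)<s\}\le Cs^\kappa\log(e/s)+o(1).\tag{15}$$

Define
$$\psi(\pi)=\sum_{k=1}^d\phi(\pi_k/T_k)-\sum_{k=2}^d\log T_k,$$
so that $\psi((u,0))=g(u)+\phi(1)$. Replacing each $T_k$ by $\max(T_k,s)$ gives a uniformly continuous function $\psi_s$ on $\mathbb S_K$, with
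$$|\psi-\psi_s|\le C\log(e/T_d)\,1\{T_d<s\}.$$
By Assumption 1, the expectation of this bound at $(Aw,0)$ tends to zero with $s$, uniformly over $\mathcal A$. This proves that $F$ is continuous.

It also shows the following, for each fixed $A\in\mathcal A$. On the event given by (2) and (15), the average $N^{-1}\sum_n\psi(\pi_n)$ is arbitrarily close to $\mathbb E\,g(Aw)+\phi(1)$, provided that first $s$ and then $\eta$ are small and $N$ is large.

**Step 3: selection by the prior.** Let $A\in\mathcal A\setminus\mathcal A^*$. Choose $A'\in\mathcal A^\circ$ with $F(A')>F(A)$, and put $D=A'A^{-1}$. Consider the injective map
$$\pi_n\mapsto\operatorname{diag}(D,I_r)\,\pi_n,\qquad B\mapsto B\operatorname{diag}(D^{-1},I_r).$$
It preserves $BW$, and hence the likelihood. Since $D$ has unit column sums, it preserves the constraints $\sum_k\pi_{kn}=1$, and its Jacobian is $|\det D|^{N-L}$.

Let $\mathcal V$ be the event given by (2) and (15). Because $A'\in\mathcal A^\circ$, the image of $\mathcal V$ lies in the parameter space when $\eta$ is small. The map fixes $\pi_k$ and $T_k$ for $k>d$, so the only factor of (1) that changes is $e^{\psi}$. In particular, the factor containing $\alpha$ cancels.

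On the image, $T_d$ is bounded below, so $\psi$ is uniformly continuous there. By Step 2 and the continuity of $\log h$, the logarithm of the posterior density ratio times the Jacobian is at least $N\{F(A')-F(A)\}/2$ throughout $\mathcal V$, for small $s$ and $\eta$. The image has posterior mass at most one. Therefore
$$\Pi(\mathcal V\mid x)\le e^{-N\{F(A')-F(A)\}/2}.$$

So every $A\notin\mathcal A^*$ has a tolerance $\eta(A)>0$ at which the event (2) has vanishing posterior probability. For $A\in\mathcal A^*$, let $\eta(A)$ be the tolerance in the theorem. By compactness of $\mathcal A$, finitely many of these events cover all parameters that satisfy (2) at a sufficiently small tolerance for some member of $\mathcal A$. Step 1 completes the proof. ∎
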